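# Fidelity Estimation and Near-Linear Certification of Pure States via Transversal Clifford Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A benchmark for resource states should need neither trusted non-Clifford gates nor gates between the parts of the state. The Bell–coherence protocol of Takahashi and Fujii meets both demands and resolves an infidelity $\epsilon$ at the rate $1/\epsilon$. However, its cost is exponential in the number $n$ of qubits, and it assumes independent, identical copies. Here we give each site a small private memory, on which it runs a Clifford circuit fixed in advance. For a genuinely multipartite entangled target, and $\epsilon$ below a threshold set by its entanglement, $O(r^{-2}\epsilon^{-1}\log(1/\delta))$ copies determine a fault rate of at most $\epsilon$ to within $r\epsilon$, with failure probability $\delta$. This count is optimal, has no factor depending on $n$, and holds for arbitrarily correlated sources. For independent, identical copies, we also certify every pure target at every $\epsilon$ with $n^{1+o(1)}/\epsilon$ copies and $O(\log(n/\epsilon))$ memory qubits per site. This nearly matches the best known bound for adaptive single-qubit measurements, with no adaptivity and no magic. Finally, for some targets, sites that measure only $k\le c\sqrt n$ copies at a time need $e^{\Omega(n/k)}/\epsilon$ copies. Clifford operations are assumed ideal, and classical computation is not bounded.

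## I. Introduction

Resolving a small infidelity $\epsilon$ with a pure target $|\psi\rangle$ takes $\Theta(1/\epsilon)$ copies if one can project onto $|\psi\rangle$. That projection generally needs the entangling and non-Clifford operations whose quality is in question. Direct fidelity estimation [2] and classical shadows [3] avoid non-Clifford gates, at a worst-case cost proportional to $1/\epsilon^2$.

Lee *et al.* [4] recovered the rate $1/\epsilon$ for certain magic states by measuring two copies in the Bell basis. Takahashi and Fujii [1] extended it to all pure targets with Bell–coherence fidelity estimation (BCFE). Their circuit is *transversal*: a qubit interacts only with the corresponding qubit of another copy. This suits encoded qubits and states shared over a network. For $n$ qubits, though, their bound is $O(4^n/\epsilon)$, or $O(2^n/\epsilon)$ with global Clifford circuits. They ask whether the dimension dependence can be reduced without such circuits, and whether the rate $1/\epsilon$ survives drift and correlations between copies.

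Earlier work points to obstacles for both questions. Nonadaptive single-qubit measurements certify almost all pure states [5, 6]. For all pure states, Gupta, He and O'Donnell [7] obtained $O(n/\epsilon)$ copies with adaptive, non-Clifford single-qubit measurements, and proved that nonadaptive ones need $2^{\Omega(n)}$ copies. For correlated sources, the framework of Zhu and Hayashi [8] reaches $1/\epsilon$, but it needs a test that the target always passes. The Clifford protocol of Ref. [9] verifies arbitrary targets at a cost proportional to $\epsilon^{-6}$. Local operations on several copies are known to help for special targets such as Bell and graph states [10].

In this work, each site accumulates many copies in a small memory. We prove three results.

1. **Estimation** (Theorem II.3). For a genuinely multipartite entangled target and sufficiently small $\epsilon$, transversal Clifford circuits attain the optimal sample complexity, even for an adversarial source. For connected graph states and their local rotations, at fixed relative accuracy, the threshold is $\epsilon\lesssim1/(n\log n)$. For independent, identical copies, Corollary II.4 covers all other targets at small $\epsilon$, with overhead $O(n^2\log n)$.
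2. **A lower bound** (Theorem II.5). Measuring $k\le c\sqrt n$ copies at a time costs $e^{\Omega(n/k)}/\epsilon$ copies for some targets. Hence no transversal two-copy protocol avoids the exponential cost of BCFE.
3. **Certification** (Theorem III.3). For independent, identical copies, every pure target can be certified at every $\epsilon$ with $n^{1+o(1)}/\epsilon$ copies and logarithmic memory per site.

Several ingredients come from earlier work. Scoring a conditional state by a classical shadow, and relating such tests to a Markov chain, are ideas of Ref. [5]. Random local measurements on many copies appear in assisted entanglement distillation [11], and our second-moment calculation is the standard one for random tensor networks [12]. The hard states in the lower bound adapt the single-copy construction of Ref. [7].

Section II describes the protocol and proves the estimation theorem and the lower bound. Section III applies the protocol to certification, and Sec. IV lists open problems. Appendix A contains two auxiliary inequalities. Throughout, $c$ and $C$ are positive universal constants.

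## II. General theory of transversal fidelity estimation

A copy consists of $n$ sites with $q$ qubits each, the main case being $q=1$. We call a protocol *transversal* if each site applies Clifford gates and computational-basis measurements only to its own qubits and to private ancillas prepared in $|0\rangle$. All gates are chosen, possibly at random, before the first copy arrives. The outcomes are processed classically at the end.

We write $\psi=|\psi\rangle\langle\psi|$, let $\psi_S$ be the reduced state on $S\subseteq[n]$, and let $\|\cdot\|$ be the operator norm. With $|S|_*:=\min\{|S|,n-|S|\}$, define
$$
\tau(\psi):=\min_{\emptyset\ne S\ne[n]}\frac{1-\|\psi_S\|}{|S|_*},
$$
and put $\tau(\psi)=\infty$ if $n=1$. For $n\ge2$, we have $\tau(\psi)>0$ exactly when $\psi$ is genuinely multipartite entangled. Connected graph states, and their images under single-qubit unitaries, have $\tau(\psi)\ge1/n$.

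### A. An overview of the protocol

The basic circuit processes a block of $k$ copies. Each site has a memory of $b\ge1$ qubits, of dimension $d=2^b$.

1. When a copy arrives, each site applies an independent uniformly random Clifford unitary to its memory and its $q$ new qubits. It then measures those $q$ qubits.
2. After $k$ copies, each site applies one more random Clifford unitary to its memory and measures it.

If all copies are perfect, the rest of the record determines the state of the first site's memory just before its final readout. We score that readout against this state. We will show that the mean score is close to the projector $\psi^{\otimes k}$ *in operator norm*. For $k\approx1/\epsilon$, a constant fraction of blocks contain a fault, so a constant number of blocks resolves $\epsilon$. The operator-norm guarantee is what permits correlated inputs.

### B. Estimation protocol and sample complexity

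*The block score.* For later use we allow a different target for each copy, $|\Psi\rangle=|\psi_1\rangle\otimes\cdots\otimes|\psi_k\rangle$. Let $z$ list all gates and outcomes except those of the final readout of site 1. Let $\mathbb E_u$ average over $z$ with uniform gates and *uniform* outcomes. Let $K_z$ be the Kraus operator from the block to the memory of site 1, multiplied by $\sqrt2$ for each outcome bit, so that $\mathbb E_uK_z^\dagger K_z=I$. Set
$$
|v_z\rangle:=K_z|\Psi\rangle,\qquad p_z:=\langle v_z|v_z\rangle .
$$
If the final readout of site 1 projects onto the stabilizer state $|s\rangle$, the score is
$$
Y:=(d+1)\frac{|\langle s|v_z\rangle|^2}{p_z}-1\quad\text{if }p_z\ge\tfrac12,\qquad Y:=0\quad\text{otherwise}.
$$

A *path* is a sequence $\mathbf S=(S_1,\dots,S_{k+1})$ of subsets of $[n]$. Its number of flips is $f(\mathbf S)=\sum_t|S_t\triangle S_{t+1}|$. Define
$$
\xi:={\sum_{\mathbf S}}'\,d^{-f(\mathbf S)}\prod_{t=1}^k\|(\psi_t)_{S_t}\|,\tag{1}
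$$
where the prime omits the two constant paths at $\emptyset$ and $[n]$.

**Lemma II.1 (Block score).** There is an operator $0\le\Omega\le I$ such that every input state $\omega$ of the block gives $\mathbb EY=\operatorname{tr}(\omega\Omega)$ and $\mathbb EY^2\le3$. Moreover,
$$
\Omega\le2\Psi+2\xi I,\qquad\langle\Psi|\Omega|\Psi\rangle\ge1-2\xi,\qquad\|\Omega-\Psi\|\le2\xi+\sqrt{2\xi}.\tag{2}
$$

*Proof.* The multi-qubit Clifford group is a unitary 3-design [13]. Fix $z$ with $p_z\ge1/2$, and let $F$ be the fidelity of the memory with $|v_z\rangle/\sqrt{p_z}$. The second and third Haar moments give
$$
\mathbb E[Y\mid z]=F,\qquad\mathbb E[(Y+1)^2\mid z]=\frac{d+1}{d+2}(2+4F).
$$
Hence $\mathbb EY^2\le3$, and the mean is described by
$$
\Omega=\mathbb E_u\Big[\mathbf 1_{\{p_z\ge1/2\}}\,p_z^{-1}K_z^\dagger|v_z\rangle\langle v_z|K_z\Big].
$$
In particular, $0\le\Omega\le I$ and $\Omega\le2\widetilde\Omega$, where $\widetilde\Omega:=\mathbb E_uK_z^\dagger|v_z\rangle\langle v_z|K_z$.

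We compute $\widetilde\Omega$ and $\mathbb E_up_z^2$ by running two replicas of the circuit backwards. Let $\mathsf F$ swap the two replicas at a site. The final readout of each site other than 1 contributes $\frac d{d+1}(I+\mathsf F)$. Site 1 contributes $\mathsf F$ for $\widetilde\Omega$, and $I$ for $\mathbb E_up_z^2$.

Put $Q=2^q$ and $D=Qd$. One backward step at a site is the map
$$
O\longmapsto Q\sum_{x\in\{0,1\}^q}\mathbb E_U\,U^{\dagger\otimes2}\big(O\otimes|xx\rangle\langle xx|\big)U^{\otimes2}.
$$
Its output is a combination of $I$ and $\mathsf F$, now acting on the memory together with the incoming qubits. Taking traces against $I$ and $\mathsf F$ shows that $I\mapsto\alpha I+\beta\mathsf F$ and $\mathsf F\mapsto\alpha\mathsf F+\beta I$, where
$$
\beta=\frac{(Q-1)D}{D^2-1}\le\frac1d,\qquad\alpha=1-\frac\beta D\in[0,1].
$$
Both $I$ and $\mathsf F$ have expectation 1 in the initial memory state.

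Let $S_t$ be the set of sites carrying $\mathsf F$ at copy $t$, and let $S_{k+1}$ be that set at the final readout. We obtain weights $0\le a_{\mathbf S}\le d^{-f(\mathbf S)}$ with
$$
\widetilde\Omega=\sum_{\mathbf S:\,1\in S_{k+1}}a_{\mathbf S}\bigotimes_t\big[(\psi_t)_{S_t}\otimes I\big],\qquad
\mathbb E_up_z^2=\sum_{\mathbf S:\,1\notin S_{k+1}}a_{\mathbf S}\prod_t\operatorname{tr}(\psi_t)_{S_t}^2 .
$$
Thus $\widetilde\Omega\le\Psi+\xi I$, which proves the first bound in (2), and $\mathbb E_up_z^2\le1+\xi$.

Since $\mathbb E_up_z=1$, Chebyshev's inequality gives $\Pr_u[p_z<1/2]\le4\xi$. Therefore
$$
\langle\Psi|\Omega|\Psi\rangle=1-\mathbb E_u\big[p_z\mathbf 1_{\{p_z<1/2\}}\big]\ge1-2\xi .
$$
Finally, decompose the space into $|\Psi\rangle$ and its orthogonal complement. The diagonal blocks of $\Omega-\Psi$ have norm at most $2\xi$. Positivity of $\Omega$ bounds the off-diagonal block by $\sqrt{2\xi}$. ∎

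**Lemma II.2 (Path sum).** Let $\psi_1,\dots,\psi_k$ be independent random pure states with $\mathbb E\|(\psi_t)_S\|\le1-\tau|S|_*$ for all $S$ and $t$. Let $0<\zeta\le1$. If
$$
k\tau\ge\ln(8n/\zeta)\qquad\text{and}\qquad d\ge64n^2k/\zeta^2,
$$
then $\mathbb E\xi\le\zeta$.

*Proof.* Put $\kappa=\zeta/(8n)$, so that $\mathbb E\|(\psi_t)_S\|\le\kappa^{|S|_*/k}$. Along any path, $|S_t|_*\ge|S_{k+1}|_*-f(\mathbf S)$. A path is specified by $S_{k+1}$ and by which of the $nk$ possible flips occur. The two omitted paths contribute 1 each, so
$$
2+\mathbb E\xi\le\Big(\sum_S\kappa^{|S|_*}\Big)\Big(1+\frac1{d\kappa}\Big)^{nk}\le2(1+\kappa)^n\Big(1+\frac\kappa k\Big)^{nk}\le2e^{2n\kappa}\le2+\zeta .\qquad∎
$$

*Combining the blocks.* For a correlated source we must say what is being estimated. On $N$ copies, let
$$
W:=\sum_{t=1}^N\big(I-\psi^{(t)}\big).
$$
This observable counts the copies that would fail the ideal test $\{\psi,I-\psi\}$. We estimate the fault rate $W/N$, whose mean is the average infidelity.

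**Theorem II.3 (Transversal fidelity estimation).** Let $\tau(\psi)>0$, $0<r\le1$, $0<\delta<1/8$, and
$$
0<\epsilon_0\le\min\Big\{\frac18,\ \frac{c\,\tau(\psi)}{\ln(2n/r)}\Big\}.
$$
There is a transversal protocol on
$$
N=O\Big(\frac1{r^2\epsilon_0}\log\frac1\delta\Big)
$$
copies, with gates that do not depend on $\psi$, that has the following property. Let $\omega$ be any joint state of the $N$ copies, and suppose that a measurement of $W/N$ on $\omega$ would fall in $[x_-,x_+]$ with probability at least $1-\gamma$. Then, with probability at least $1-2\delta-2\gamma$, the output satisfies
$$
\min\{x_-,\epsilon_0\}-r\epsilon_0\ \le\ \widehat\epsilon\ \le\ x_++r\epsilon_0.\tag{3}
$$
Each site needs $O(r^{-2}\log(1/\delta))$ memories of $O(\log(n/(r\epsilon_0)))$ qubits. One such memory suffices if $\omega$ is permutation invariant.

*Proof.* Set
$$
\eta=\frac r{16},\qquad k=\Big\lfloor\frac1{4\epsilon_0}\Big\rfloor,\qquad B=\Big\lceil\frac{64}{\eta^2}\ln\frac2\delta\Big\rceil,\qquad N=Bk .
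$$
Divide the copies uniformly at random into $B$ blocks of size $k$, and run the block circuit on each. If $\omega$ is permutation invariant, consecutive blocks give the same statistics.

Choose $d$ as in Lemma II.2 with $\zeta=\eta^2/32$. Since $k\ge1/(8\epsilon_0)$, the assumption on $\epsilon_0$ gives $\xi\le\zeta$. Truncate each score to $Y':=\min\{Y,16/\eta\}$. We have $0\le Y-Y'\le\eta Y^2/64$, so by Lemma II.1 the mean operator $\Omega'$ of $Y'$ satisfies
$$
\|\Omega'-\Psi\|\le2\zeta+\sqrt{2\zeta}+\frac{3\eta}{64}\le\frac\eta2 .
$$

Let $\lambda=\pm\eta/16$, so that $|\lambda Y'|\le1$. Let $M_\lambda\ge0$ be the operator on a block whose expectation is $\mathbb Ee^{\lambda Y'}$. From $e^x\le1+x+x^2$ for $|x|\le1$,
$$
M_\lambda\le I+\lambda\Psi+\big(|\lambda|\eta/2+3\lambda^2\big)I\le e^{|\lambda|\eta/2+3\lambda^2}e^{\lambda\Psi}.
$$
Inequalities between positive operators are preserved by tensor products. Hence
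$$
M_\lambda^{\otimes B}\le e^{B(|\lambda|\eta/2+3\lambda^2)}e^{\lambda Z},
$$
where $Z$ counts the blocks without a fault.

Both $Z$ and $W$ are functions of the commuting projectors $\psi^{(t)}$. Fix a pattern of $xN$ faults. A given random block avoids all of them with probability
$$
G(x):=\prod_{i=0}^{k-1}\max\Big\{0,\,1-\frac{xN}{N-i}\Big\}.
$$
The indicators of these $B$ events are negatively associated, being decreasing functions of disjoint coordinates of a uniformly random subset of fixed size [14]. Their moment generating function is therefore at most that of independent indicators. By Hoeffding's lemma, the average of $e^{\lambda Z}$ over the division into blocks is at most $e^{B(\lambda G(W/N)+\lambda^2/8)}$. The mean truncated score $\overline Y$ thus obeys
$$
\mathbb Ee^{\lambda B\overline Y}\le e^{B(|\lambda|\eta/2+4\lambda^2)}\operatorname{tr}\big(\omega\,e^{\lambda BG(W/N)}\big).
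$$

Suppose first that $\gamma=0$. Since $G$ is nonincreasing, Markov's inequality for the two signs of $\lambda$ gives
$$
G(x_+)-\eta\le\overline Y\le G(x_-)+\eta,\tag{4}
$$
except with probability $2e^{-B\eta^2/64}\le\delta$.

Let $\widehat\epsilon$ minimize $|G(x)-\overline Y|$ over $x\in[0,\epsilon_0]$. On this interval $G\ge1-2k\epsilon_0\ge1/2$, and so $-G'\ge kG\ge1/(16\epsilon_0)$. Therefore (4) implies (3).

For general $\gamma$, purify $\omega$ and split the vector according to whether $W/N\in[x_-,x_+]$. The triangle inequality bounds the failure probability by $(\sqrt\delta+\sqrt\gamma)^2\le2\delta+2\gamma$. ∎

For independent copies, identical or drifting, with average infidelity $\epsilon\le\epsilon_0$, Bernstein's inequality confines $W/N$ to $\epsilon\pm r\epsilon_0$ with probability at least $1-\delta$. Then $|\widehat\epsilon-\epsilon|\le2r\epsilon_0$ with probability at least $1-4\delta$. For $\epsilon=\Theta(\epsilon_0)$ this matches the lower bound $\Omega(r^{-2}\epsilon^{-1}\log(1/\delta))$, which holds for arbitrary collective measurements when $r\le1/8$ [1].

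The case $n=1$ needs no assumption on the target. It gives the rate $1/\epsilon$ against correlated sources for every analog rotation state, and for every multi-qubit target if Clifford gates between its qubits are allowed.

### C. Targets with several tensor factors

Every pure state is a product $\psi=\bigotimes_{a=1}^m\psi_a$ over $m\le n$ disjoint sets of sites, with $\tau(\psi_a)>0$. Errors on different factors may be correlated, so their infidelities do not simply add. Bell measurements supply the correction.

**Corollary II.4 (Arbitrary targets).** Suppose that $\epsilon_0\le cr^2/m^5$ and $\epsilon_0\le c\,\tau(\psi_a)/\ln(2n/r)$ for all $a$. Let $\rho$ have infidelity $\epsilon\le\epsilon_0$. Then a transversal protocol estimates $\epsilon$ to within $r\epsilon_0$, with probability at least $1-\delta$, from $O(m^2r^{-2}\epsilon_0^{-1}\log(m/\delta))$ independent copies of $\rho$.

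*Proof.* Let $\rho_a$ be the marginals, $\sigma=\bigotimes_a\rho_a$, and $\Delta_a=\rho_a-\psi_a$. Write $\psi_{-a}$ for the product of the other target factors. Then $\|\Delta_a\|\le\sqrt\epsilon$, the infidelity of $\sigma$ is at most $m\epsilon$, and $\|\rho-\sigma\|_1\le4\sqrt{m\epsilon}$. Expanding the product gives
$$
\Big\|\sigma-\psi-\sum_a\Delta_a\otimes\psi_{-a}\Big\|\le m^2\epsilon .
$$
Since $\rho$ and $\sigma$ have the same marginals,
$$
\big|\operatorname{tr}[(\rho-\sigma)(\Delta_a\otimes\psi_{-a})]\big|=\big|\operatorname{tr}[(\rho-\sigma)(\Delta_a\otimes(I-\psi_{-a}))]\big|\le2m\epsilon^{3/2}.
$$
It follows that $|\operatorname{tr}[(\rho-\sigma)(\sigma-\psi)]|\le6m^{5/2}\epsilon^{3/2}\le r\epsilon_0/4$. Up to this error,
$$
1-\epsilon\approx\operatorname{tr}\rho\sigma-\operatorname{tr}\sigma^2+\prod_a\operatorname{tr}\rho_a\psi_a .
$$

One copy of $\sigma$ is obtained by taking its factors from $m$ different copies of $\rho$. The parity of the number of singlets in a transversal Bell measurement gives the eigenvalue of the swap [1], so it estimates the first two terms. Odd parity has probability at most $2m\epsilon_0$. By Bernstein's inequality, $O(mr^{-2}\epsilon_0^{-1}\log(1/\delta))$ trials of at most $2m$ copies each give accuracy $r\epsilon_0/4$ for both terms. For the last term, apply Theorem II.3 to all factors in parallel, with parameters $r/(8m)$ and $\delta/(8m)$. ∎

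### D. Necessity of measurements on many copies

Our blocks span many copies, although the memory is small. This feature cannot be removed. Take $q=1$. A *$k$-copy protocol* proceeds in rounds. In each round, every site applies an arbitrary POVM to its qubits from at most $k$ fresh copies. These POVMs may depend on the target and on all outcomes of earlier rounds. No quantum system is kept between rounds, and no other entanglement is shared.

We write $h(P,P'):=1-\sum_s\sqrt{P(s)P'(s)}$. Recall that $\sqrt h$ is a metric and that the total variation distance is at most $\sqrt{2h}$.

**Theorem II.5 (Few-copy lower bound).** For all sufficiently large $n$ and $1\le k\le c\sqrt n$, there is an $n$-qubit pure target $\psi$ with the following property. For every $0<\epsilon\le1$, there is a pure state of infidelity $\epsilon$ such that any $k$-copy protocol distinguishing it from $\psi$ with success probability $2/3$ needs $\Omega(e^{cn/k}/\epsilon)$ rounds.

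*Proof.* We may refine all POVMs to rank one. For a POVM $\{|s\rangle\langle s|\}$, with unnormalized vectors $|s\rangle$, define
$$
V(\varphi,\varphi'):=\sum_s|\langle s|\varphi\rangle\langle s|\varphi'\rangle|\le\|\varphi\|\,\|\varphi'\|.
$$
This function is subadditive in each argument. It factorizes over the sites when the POVM and both vectors do.

*Step 1: a finite family of local POVMs.* Let $D=2^k$. For a single site, $V(\varphi,\varphi')$ is the mean of $D|\langle s|\varphi\rangle\langle s|\varphi'\rangle|$ over some distribution of unit vectors $s$. On unit vectors this integrand lies in $[0,D]$ and is $D$-Lipschitz in each argument.

Take a net of the unit sphere with mesh $10^{-4}/D$ and size $e^{O(D\log D)}$. By Hoeffding's inequality and a union bound over pairs of net points, some $O(D^3\log D)$ samples of $s$, rounded to the net, approximate $V$ uniformly to within $0.003$. There are at most $e^{CD^5}$ such approximants. For each one that occurs, keep one POVM that it approximates. This gives a family $\mathcal N$ of at most $e^{CD^5}$ POVMs that reproduces every single-site $V$ to within $0.006$.

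*Step 2: random product states.* Let $M$ be the largest even integer not exceeding $e^{n/(160k)}$. For each *letter* $u\in[M]$, let $|a_u\rangle$ be a product of $n$ independent Haar-random qubits. For a *word* $w\in[M]^k$, put $|a_w\rangle=\bigotimes_t|a_{w_t}\rangle$. Call $(w,w')$ *separated* if some letter occurs exactly once in $w$ and never in $w'$.

Fix a site, a local POVM and a separated pair, and average over the qubit of that letter alone. Each amplitude $f_s$ for $w$ is linear in this qubit, so $\mathbb E|f_s|=\frac{2\sqrt2}3(\mathbb E|f_s|^2)^{1/2}$. The amplitudes for $w'$ do not depend on it. By Cauchy–Schwarz, the local value $V_j(w,w')$ has mean at most $2\sqrt2/3<0.943$.

For a measurement in $\mathcal N^n$, call a separated pair *bad* if
$$
\prod_j\big(V_j(w,w')+0.006\big)>e^{-n/40}.
$$
The product has mean at most $0.95^n\le e^{-n/20}$, so a pair is bad with probability at most $e^{-n/40}$. Pairs with disjoint sets of letters are independent. The probability that some measurement in $\mathcal N^n$ has $J$ mutually disjoint bad pairs is thus at most
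$$
e^{CnD^5}\big(M^{2k}e^{-n/40}\big)^J\le e^{CnD^5-Jn/80}.
$$
This is below $1/4$ for some $J=2^{O(k)}$.

The Gram matrix $\Gamma$ of the $|a_u\rangle$ satisfies $\mathbb E\|\Gamma-I\|_2^2\le M^22^{-n}$. Hence $\|\Gamma-I\|\le1/M$ with probability at least $3/4$. Fix states with both properties.

Given any product POVM, approximate it by an element of $\mathcal N^n$ and take a maximal disjoint family of bad pairs. Its letters form a set $H$ with $|H|\le2kJ$, and
$$
V(a_w,a_{w'})\le e^{-n/40}\quad\text{for all separated pairs that avoid }H.\tag{5}
$$

*Step 3: the target.* By polar decomposition, the map $\mathsf A:|u\rangle\mapsto|a_u\rangle$ is within $1/M$ of an isometry. Let $\varphi_0$ and $\varphi_1$ be the images under this isometry of the uniform superpositions of even and of odd letters. Define
$$
|\psi_\theta\rangle=\frac{|\varphi_0\rangle+e^{i\theta}|\varphi_1\rangle}{\sqrt2}.
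$$
The target is $\psi_0$. The alternative is $\psi_\theta$ with $\theta\in(0,\pi]$ and $\sin^2(\theta/2)=\epsilon$, so $\theta^2\le\pi^2\epsilon$.

For $y\in\{0,1\}^k$, the vector $\varphi_y=\bigotimes_t\varphi_{y_t}$ is the image of the uniform superposition of words with parity pattern $y$. Delete the words that repeat a letter or meet $H$. They form a fraction at most $(k^2+2k|H|)/M$. Applying $\mathsf A^{\otimes k}$ to what remains gives a vector $\varphi_y'$ with $\|\varphi_y-\varphi_y'\|\le2^{O(k)}M^{-1/2}$.

Suppose $y$ and $y'$ have different Hamming weights. Two surviving words with these patterns use different sets of $k$ letters, so they are separated. By (5), $V(\varphi_y',\varphi_{y'}')\le M^ke^{-n/40}\le1/M$. Therefore
$$
V(\varphi_y,\varphi_{y'})\le2^{O(k)}M^{-1/2}.\tag{6}
$$

*Step 4: the outcome distributions.* Grouping by Hamming weight, write $\langle s|\psi_\theta^{\otimes k}\rangle=\sum_{l=0}^ke^{il\theta}g_l(s)$. By (6), $\sum_s|g_l(s)g_{l'}(s)|\le2^{O(k)}M^{-1/2}$ for $l\ne l'$. For each $s$, let $l_0$ maximize $|g_l(s)|$. Factoring out the phase $e^{il_0\theta}$ gives
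$$
\Big(|\langle s|\psi_\theta^{\otimes k}\rangle|-|\langle s|\psi_0^{\otimes k}\rangle|\Big)^2\le k^2\theta^2\Big(\sum_{l\ne l_0}|g_l(s)|\Big)^2\le k^3\theta^2\sum_{l\ne l'}|g_l(s)g_{l'}(s)| .
$$
Summing over $s$, the two outcome distributions of any single round satisfy
$$
h\le\epsilon\,2^{O(k)}M^{-1/2}\le\epsilon e^{-cn/k},
$$
where the last step uses $k\le c\sqrt n$ with $c$ small. This holds for every choice of POVMs. Conditioning round by round, the records of $R$ rounds have $h\le R\epsilon e^{-cn/k}$. A total variation distance of $1/3$ requires $h\ge1/18$. ∎

## III. Application: certifying every pure state at every infidelity

The thresholds in Sec. II are very small when the target has weakly entangled cuts. For certification we can remove them altogether. We split the sites into well-connected sets and test each set conditionally on the others. In this section the copies are independent and equal to $\rho$, and $L:=\lfloor\log_2n\rfloor+1$.

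Let $\mu(x)=|\langle x|\psi\rangle|^2$ be the distribution of computational-basis strings. For a nonempty set of sites $A$, and a string $y$ on its complement with $\mu(y)>0$, let $\psi^y$ be the conditional target on $A$. Define
$$
\Pi_A:=\sum_{y:\,\mu(y)>0}|y\rangle\langle y|\otimes\psi^y,\qquad\epsilon_A:=1-\operatorname{tr}\rho\,\Pi_A .
$$
Thus $\epsilon_{[n]}$ is the infidelity. We call $A$ *$\tau$-connected* if
$$
1-\mathbb E_{y\sim\mu}\|(\psi^y)_T\|\ge\tau|T|\quad\text{for all }T\subseteq A\text{ with }|T|\le|A|/2.\tag{7}
$$
Single sites are always $\tau$-connected.

An *$(A,\theta)$-test* is a transversal protocol that accepts $\rho=\psi$, and rejects every $\rho$ with $\epsilon_A\ge\theta$, each with probability at least $2/3$.

### A. Connected sets

**Lemma III.1.** If $A$ is $\tau$-connected and $0<\tau\le1$, there is an $(A,\tau)$-test with $O(L/\tau)$ copies and $O(\log(2n/\tau))$ memory qubits per site.

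*Proof.* Take $\zeta=10^{-4}$, with $k$ and $d$ as in Lemma II.2. Measure the sites outside $A$ in the computational basis, obtaining $y_1,\dots,y_k$. Run the block circuit on $A$, and score it against $\bigotimes_t\psi^{y_t}$. The strings $y_t$ enter only the classical processing. Replace the score by 0 if some $\mu(y_t)=0$, or if the path sum (1) for these targets on $A$ exceeds $10^{-3}$.

If $\rho=\psi$, then by Lemma II.2 and Markov's inequality the replacement occurs with probability at most $0.1$. By (2), the mean score exceeds $0.8$. If $\epsilon_A\ge\tau$, the first bound in (2), averaged over the $y_t$, gives a mean of at most $2(1-\epsilon_A)^k+0.002<0.01$. The second moment is at most 3, so a constant number of blocks separates the two cases. ∎

### B. Decomposition into connected sets

Cutting along weakly entangled sets, as in an expander decomposition [15], may require nearly $n$ cuts. The next lemma shows that all of them together cost only a constant factor in soundness, apart from an error that a computational-basis measurement detects.

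**Lemma III.2.** For every nonempty $A$ and $\tau>0$, there are a partition of $A$ into $\tau$-connected sets $A_1,\dots,A_m$ and a function $w$ on strings, with values in $[0,1]$, such that $\mathbb E_\mu w\le C_0L^4\tau|A|$ and
$$
I-\Pi_A\le16\sum_i(I-\Pi_{A_i})+8\sum_xw(x)|x\rangle\langle x|.\tag{8}
$$
Here $C_0=9\cdot16^3$.

*Proof.* *Step 1: the partition.* To *peel* a set $X$, start with $X_0=X$. While $X_{i-1}$ is not $\tau$-connected, choose $T_i\subset X_{i-1}$ that violates (7) for $X_{i-1}$, and put $X_i=X_{i-1}\setminus T_i$. The result is an ordered list $(T_1,\dots,T_j,X_j)$ in which $X_j$ is $\tau$-connected and each $|T_i|\le|X|/2$.

Let $\mathcal P_0=(A)$, and obtain the list $\mathcal P_{l+1}$ by peeling every member of $\mathcal P_l$ in place. Members of $\mathcal P_l$ that are not $\tau$-connected have size at most $|A|/2^l$. Hence all members of $\mathcal P_L=:(A_1,\dots,A_m)$ are $\tau$-connected.

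*Step 2: one sweep nearly resamples $A$.* Let $P_l(x,\cdot)$ be the Markov kernel that visits the members of $\mathcal P_l$ in order, and resamples each from $\mu$ conditioned on the current values of all other sites. Every resampling preserves $\mu$. The kernel $P_0(x,\cdot)$ is $\mu$ conditioned on the values of $x$ outside $A$.

Both $P_l$ and $P_{l+1}$ can be generated by drawing new values for the members of $\mathcal P_{l+1}$ in order. For a piece $T_i$, the kernel $P_{l+1}$ conditions on all sites outside $T_i$, whereas $P_l$ conditions only on the sites outside $X_{i-1}$. For a final piece $X_j$, the two rules agree.

Start $P_{l+1}$ from $x\sim\mu$, so that the current string always has law $\mu$. The mean of $h$ between the two rules for $T_i$ then equals
$$
\mathbb E_y\,h\big(\mu^y,\ \mu^y_{T_i}\otimes\mu^y_{X_i}\big).
$$
Here $y\sim\mu$ is the string outside $X_{i-1}$, $\mu^y$ is the conditional law on $X_{i-1}$, and subscripts denote marginals.

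The leading Schmidt vectors of $\psi^y$ across $T_i|X_i$ give a product distribution $\nu$ with $h(\mu^y,\nu)\le1-\|(\psi^y)_{T_i}\|$. The same bound holds between the corresponding marginals. By the triangle inequality for $\sqrt h$, the displayed quantity is at most
$$
9\big(1-\mathbb E_y\|(\psi^y)_{T_i}\|\big)<9\tau|T_i| .
$$

Let $H_l(x)$ be the expected sum of these values of $h$ along $P_{l+1}$ started at $x$. Then $\mathbb E_\mu H_l\le9\tau|A|$. Call $x$ *bad* if $H_l(x)>(16L)^{-3}$ for some $l<L$, and *good* otherwise. By Markov's inequality,
$$
\mu(\text{bad})\le C_0L^4\tau|A| .
$$
For good $x$, Lemma A.2 bounds the total variation distance between $P_l(x,\cdot)$ and $P_{l+1}(x,\cdot)$ by $1/(4L)$. So $P_L(x,\cdot)$ is within $1/4$ of $P_0(x,\cdot)$.

*Step 3: the operator inequality.* Put $w=1$ outside the support of $\mu$. All $\Pi_X$ annihilate those strings, so it suffices to prove (8) on the span of the support.

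Identify $g\in L^2(\mu)$ with the vector $\sum_xg(x)\langle x|\psi\rangle|x\rangle$. Then $\Pi_X$ is the conditional expectation given the sites outside $X$, and $P_L=\Pi_{A_1}\cdots\Pi_{A_m}$. Set $\mathcal E(x)=\sum_{x'}P_L(x,x')|g(x)-g(x')|^2$. By Lemma A.1,
$$
\mathbb E_\mu\mathcal E=2\operatorname{Re}\langle g,(I-P_L)g\rangle\le4\sum_i\langle g,(I-\Pi_{A_i})g\rangle.\tag{9}
$$

Fix the string outside $A$. Let $\nu$ now denote the conditional law, and let $\beta=\nu(\text{bad})$. For good $x,x'$ in the support of $\nu$, the laws $P_L(x,\cdot)$ and $P_L(x',\cdot)$ share mass at least $1/2$. Consequently,
$$
|g(x)-g(x')|^2\le4\mathcal E(x)+4\mathcal E(x').
$$

Suppose $\beta\le1/2$, and let $\bar g$ be the mean of $g$ over the good strings. Averaging the last inequality over good pairs gives $\mathbb E_\nu[\mathbf 1_{\rm good}|g-\bar g|^2]\le4\mathbb E_\nu\mathcal E$. On bad strings, use $|g-\bar g|^2\le2|g|^2+2|\bar g|^2$ and $|\bar g|^2\le2\mathbb E_\nu|g|^2$. This yields
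$$
\operatorname{Var}_\nu g\le4\mathbb E_\nu\mathcal E+\mathbb E_\nu\big[(2\cdot\mathbf 1_{\rm bad}+4\beta)|g|^2\big].\tag{10}
$$
For $\beta>1/2$, (10) is trivial.

Define $w=(\mathbf 1_{\rm bad}+\beta)/2$ on the support, so that $\mathbb E_\mu w=\mu(\text{bad})$. The average of $\operatorname{Var}_\nu g$ over the outside string is $\langle g,(I-\Pi_A)g\rangle$. Thus (9) and (10) give (8). ∎

### C. Certification protocol and sample complexity

Testing every $A_i$ separately could cost another factor of $n$. We instead test the large sets directly and sample the small ones at several scales, following Levin's work-investment strategy [16].

**Theorem III.3 (Near-linear certification).** Let $\psi$ be any pure state on $n\ge3$ sites, let $0<\epsilon\le1$, and let $0<\delta<1/8$. There is a transversal protocol, depending on $\psi$, that uses $O(\log(n/\epsilon))$ memory qubits per site and $O(N_0\log(1/\delta))$ independent copies of $\rho$, where
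$$
N_0=\frac n\epsilon\exp\Big(C\sqrt{\ln n\,\ln\ln n}\Big).
$$
With probability at least $1-\delta$, it rejects if the infidelity is at least $\epsilon$, and accepts if the infidelity is at most $1/(100N_0)$.

*Proof.* Fix an integer $R\ge2$ with $\ln R=\Theta(\sqrt{\ln n\ln\ln n})$. We construct an $(A,\theta)$-test for every $0<\theta\le1$ by induction on $|A|$.

Apply Lemma III.2 with $\tau=\theta/(64C_0L^4|A|)$, so that $\mathbb E_\mu w\le\theta/64$. Call $A_i$ *large* if $|A_i|>|A|/R$, and *small* otherwise. If $\epsilon_A\ge\theta$, then by (8) at least one of the following holds:
$$
\text{(a)}\ \sum_xw(x)\langle x|\rho|x\rangle\ge\frac\theta{16},\qquad
\text{(b)}\ \sum_{\rm large}\epsilon_{A_i}\ge\frac\theta{64},\qquad
\text{(c)}\ \sum_{\rm small}\epsilon_{A_i}\ge\frac\theta{64}.
$$
We run one subtest for each case, each with error at most $1/10$, and accept only if all three accept.

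*Case (a).* Measure $O(1/\theta)$ copies in the computational basis. By a Chernoff bound, the sample mean of $w$ separates a mean of at most $\theta/64$ from a mean of at least $\theta/16$.

*Case (b).* There are fewer than $R$ large sets, and one of them has $\epsilon_{A_i}\ge\theta/(64|A|)\ge\tau$. Apply Lemma III.1 to each, reducing the error to $1/(10R)$ by majority vote. This takes $O(RL^6|A|/\theta)$ copies.

*Case (c).* Let $p_i=|A_i|/|A|$. For each $l=0,\dots,L-1$, draw $6L2^l$ independent indices from the distribution $(p_i)$, and put
$$
\theta_{i,l}:=2^lp_i\theta/128 .
$$
For each draw with $A_i$ small and $\theta_{i,l}\le1$, run the $(A_i,\theta_{i,l})$-test. Reduce its error to $1/(120Ln)$ by $O(L)$ repetitions, and reject if any of these tests rejects. There are at most $12Ln$ draws, so $\psi$ is rejected with probability at most $1/10$.

For soundness, let $t_i=128\epsilon_{A_i}/(p_i\theta)$ for small sets and $t_i=0$ for large ones. In case (c), $\sum_ip_it_i\ge2$. Since every $p_i\ge1/n$,
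$$
1\le\sum_{i:\,t_i\ge1}p_i\min\{t_i,n\}\le\sum_{l=0}^{L-1}2^{l+1}\Pr_i[t_i\ge2^l].
$$
So for some $l$, each draw is a small set with $\epsilon_{A_i}\ge\theta_{i,l}$ with probability at least $2^{-l-1}/L$. All draws at this scale miss with probability at most $e^{-3}$, and the subtest rejects with probability at least $9/10$.

*Cost.* Let $a(s)$ be the least number such that all these tests with $|A|\le s$ use at most $a(s)|A|/\theta$ copies, with $a(s)=0$ for $s<1$. One recursive call at scale $l$ uses at most $128\,a(s/R)|A|/(2^l\theta)$ copies. Summing over repetitions, draws and scales,
$$
a(s)\le CRL^6+CL^3a(s/R).
$$
The recursion has depth at most $1+\ln n/\ln R$, so $a(n)\le\exp(O(\sqrt{\ln n\ln\ln n}))$. The $([n],\epsilon)$-test therefore uses at most $N_0$ copies.

The ratio $\theta/|A|$ drops by a factor of at most 128 per level. Every $\tau$ is thus at least $\epsilon/n^{O(1)}$, which gives the memory bound. All partitions and draws can be fixed before any measurement, so the protocol is transversal.

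Finally, if the infidelity is at most $1/(100N_0)$, then $N_0$ copies of $\rho$ are within trace distance $1/10$ of perfect copies. They are accepted with probability at least $2/3-1/10>1/2$. A majority vote over $O(\log(1/\delta))$ repetitions completes the proof. ∎

## IV. Conclusion and discussion

The exponential cost of BCFE is shared by every transversal protocol that measures a bounded number of copies at a time. A small local memory, kept coherent across many copies, removes it. For genuinely multipartite entangled targets at small infidelity, this gives the optimal sample complexity against arbitrary sources. For independent, identical copies, it certifies every pure target with nearly the copy count of the adaptive protocol of Ref. [7].

Three limitations remain. First, computing the score requires contracting a tensor network, and we have no efficient algorithm for this or for the partition in Lemma III.2. We also have not analyzed noise in the Clifford circuits.

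Second, the optimal dependence on $n$ is open. At constant $\epsilon$, Theorem II.5 applied to a single round shows that transversal certification needs $\Omega(\sqrt n)$ copies in the worst case, while Theorem III.3 uses $n^{1+o(1)}$.

Third, our relative-error estimates require the infidelity to lie below a target-dependent threshold. Above it, Theorem III.3 only separates infidelities that differ by a factor $n^{1+o(1)}$. We do not know whether polynomially many copies suffice for transversal estimation at every infidelity.

## Appendix A: Technical inequalities

The first inequality is a form of the quantum union bound [17]. The second is a weak form of the chain rule for Hellinger distance [18]. We include proofs for completeness.

**Lemma A.1.** For orthogonal projectors $\Pi_1,\dots,\Pi_m$ and any vector $g$,
$$
\operatorname{Re}\langle g,(I-\Pi_m\cdots\Pi_1)g\rangle\le2\sum_i\|(I-\Pi_i)g\|^2 .
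$$

*Proof.* Let $\Delta$ be the left side and $E$ the sum on the right. Put $g_0=g$ and $g_i=\Pi_ig_{i-1}$. Telescoping and Cauchy–Schwarz give
$$
\Delta=\sum_i\operatorname{Re}\langle(I-\Pi_i)g,(I-\Pi_i)g_{i-1}\rangle\le\sqrt E\sqrt{\|g\|^2-\|g_m\|^2}.
$$
Since $\|g\|^2-\|g_m\|^2=2\Delta-\|g-g_m\|^2\le2\Delta$, we obtain $\Delta\le2E$. ∎

**Lemma A.2.** Let $P$ and $Q$ be laws of a finite sequence, generated by conditional laws $p_t$ and $q_t$ that depend on the earlier entries. These are chosen arbitrarily on histories of probability zero. If $H=\mathbb E_P\sum_th(p_t,q_t)$, then the total variation distance between $P$ and $Q$ is at most $4H^{1/3}$.

*Proof.* We may assume $0<H<1$. Put $a=H^{2/3}$. Let $Q'$ use the rule $q_t'=q_t$ as long as $\sum_{j\le t}h(p_j,q_j)\le a$, and switch to $q_t'=p_t$ afterwards.

Under the process whose steps are proportional to $\sqrt{p_tq_t'}$, the product $\prod_t(1-h(p_t,q_t'))$ has mean $1-h(P,Q')$. This product is always at least $1-a$. Hence $P$ and $Q'$ are within total variation distance $\sqrt{2a}$.

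The switch has probability at most $H/a$ under $P$, and therefore at most $H/a+\sqrt{2a}$ under $Q'$. The processes $Q$ and $Q'$ can be coupled until it occurs. The distance between $P$ and $Q$ is thus at most $H/a+2\sqrt{2a}\le4H^{1/3}$. ∎

## References

[1] S. Takahashi and K. Fujii, *Efficient Fidelity Estimation of General Quantum Resource States via Clifford Circuits*, arXiv:2610.05222.

[2] S. T. Flammia and Y.-K. Liu, Phys. Rev. Lett. **106**, 230501 (2011); M. P. da Silva, O. Landon-Cardinal and D. Poulin, Phys. Rev. Lett. **107**, 210404 (2011).

[3] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[4] S.-u. Lee, M. Yuan, S. Chen, K. Tsubouchi and L. Jiang, *Efficient benchmarking of logical magic state*, arXiv:2505.09687.

[5] H.-Y. Huang, J. Preskill and M. Soleimanifar, *Certifying almost all quantum states with few single-qubit measurements*, FOCS 2024.

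[6] A. Coladangelo, J. Li and J. Slote, *Robust quantum state certification and uncertainty principles for total influence*, arXiv:2607.27184.

[7] M. Gupta, W. He and R. O'Donnell, *Few Single-Qubit Measurements Suffice to Certify Any Quantum State*, arXiv:2506.11355.

[8] H. Zhu and M. Hayashi, *General framework for verifying pure quantum states in the adversarial scenario*, arXiv:1909.01943.

[9] O. Fawzi, R. Kueng, D. Markham and A. Oufkir, *Learning Properties of Quantum States Without the I.I.D. Assumption*, arXiv:2401.16922.

[10] J. Miguel-Ramiro, F. Riera-Sàbat and W. Dür, Phys. Rev. Lett. **129**, 190504 (2022); S. Chen, W. Xie, P. Xu and K. Wang, arXiv:2312.11066.

[11] M. Horodecki, J. Oppenheim and A. Winter, Commun. Math. Phys. **269**, 107 (2007).

[12] P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang, JHEP **11** (2016) 009.

[13] Z. Webb, Quantum Inf. Comput. **16**, 1379 (2016); H. Zhu, Phys. Rev. A **96**, 062336 (2017).

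[14] K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983).

[15] R. Kannan, S. Vempala and A. Vetta, J. ACM **51**, 497 (2004).

[16] O. Goldreich, *Introduction to Property Testing* (Cambridge University Press, 2017), Ch. 8.

[17] J. Gao, Phys. Rev. A **92**, 052331 (2015); R. O'Donnell and R. Venkateswaran, *The Quantum Union Bound made easy*, SOSA 2022.

[18] T. S. Jayram, *Hellinger strikes back*, APPROX-RANDOM 2009.
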